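\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}[theorem]{Algorithm}
\def\C{\mathbb{C}}
\def\cD{\mathcal{D}}
\def\eps{\epsilon}
\def\rng#1{\langle #1\rangle}
\def\call{\kappa_{\mathrm{all}}}
\def\coff{\kappa_{\mathrm{off}}}
\def\cleft{\kappa_{\mathrm{left}}}

\title{How Many Matrix Products Does a Polynomial of a\\ Block Triangular Matrix Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial $p$ of a $2\times2$ block triangular matrix is usually evaluated by applying the product rule to a scheme for $p$. For a generic polynomial of degree $m$ this takes at least $4\sqrt m-O(1)$ matrix operations, half of them for the off-diagonal block. We show that the product rule is not optimal. We consider schemes that are valid for all block sizes and are built from linear combinations, which are free, and from products and solves. In exact arithmetic, $(2+2/\sqrt3+o(1))\sqrt m$ operations suffice to approximate all three blocks to arbitrary accuracy for every $p$, and this many are necessary for generic $p$. The off-diagonal block accounts for $(2/\sqrt3+o(1))\sqrt m$ of them, and for generic $p$ no precomputation with the diagonal blocks lowers this number. If only the products from one side are counted, the corresponding optimum is $(1+o(1))(2m)^{1/3}$. For exact evaluation we give a scheme with $(\sqrt2+o(1))\sqrt m$ off-diagonal products. We also give a subtraction-free algorithm with $6\sqrt m+O(m^{1/4})$ products in total, against about $8\sqrt m$ for the differentiated Paterson--Stockmeyer method. In contrast, within the same class of schemes, the number of off-diagonal operations in the transformation-free form of Al-Mohy's algorithm for the exponential is optimal in the worst case, up to an additive constant.
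\end{abstract}

\section{Introduction}
Functions of block triangular matrices occur in exponential integrators, control theory, and sensitivity analysis. For $A\in\C^{n\times n}$, $B\in\C^{d\times d}$, and $E\in\C^{n\times d}$, write
\[
 f\left(\begin{bmatrix}A&E\\0&B\end{bmatrix}\right)
 =\begin{bmatrix}f(A)&\cD_f(A,B,E)\\0&f(B)\end{bmatrix}.
\]
Al-Mohy \cite{almo24} computes the three blocks of the exponential by applying the product rule for $\cD$ to an evaluation scheme for an approximant, extending a construction of Al-Mohy and Higham for the Fr\'echet derivative \cite[Thm.~4.1]{alhi09}. Each operation of the original scheme becomes four: one for $A$, one for $B$, and two for the off-diagonal block. In \cite{almo24}, optimal schemes for the approximant are taken to give optimal schemes for $\cD$. We ask whether optimality carries over in general. Is the off-diagonal block really twice as expensive as a diagonal block? If not, what does it cost?

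The paper is organized as follows. In the rest of this section we define the cost model and state the main results. In section~\ref{sect.eval} we derive an explicit scheme that does not come from the product rule. The lower bounds are proved in section~\ref{sect.lower}. In section~\ref{sect.algs} we construct schemes that attain them and review existing methods. Section~\ref{sect.exp} treats the exponential, and section~\ref{sect.conc} contains concluding remarks and open questions.

Throughout, $\Pi_m$ is the space of complex polynomials of degree at most $m$, and $\rng q=\{0,1,\dots,q-1\}$. A statement holds for \emph{generic} $p\in\Pi_m$ if it holds outside a proper algebraic subset. The spectra of $A$ and $B$ lie in a fixed open disc $\Omega$. Translating the variable, we assume that $0\notin\overline\Omega$. We write $x$ for $A$ and $y$ for $B$. As in \cite{kres14}, a function $\sum_i a_i(x)b_i(y)$, which we call a \emph{kernel}, stands for the matrix $\sum_i a_i(A)Eb_i(B)$. Thus the kernel of $E$ is $1$, and the kernel of $\cD_p(A,B,E)$ is the divided difference $p[x,y]=(p(x)-p(y))/(x-y)$.

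\begin{definition}\label{def.scheme}
A \emph{scheme} starts from the functions $1$ and $x$, the functions $1$ and $y$, and the kernel $1$. It may form linear combinations of objects of the same kind at no cost. Each of the following counts as one \emph{operation}:
\begin{enumerate}
\item the product or quotient of two functions of $x$, or of two functions of $y$;
\item a \emph{left product}, which multiplies or divides a kernel by a function of $x$;
\item a \emph{right product}, which multiplies or divides a kernel by a function of $y$.
\end{enumerate}
Divisors must have no zeros in $\overline\Omega$. Functions and kernels can be \emph{approximated} with a given number of operations if they are uniform limits, on $\overline\Omega$ and $\overline\Omega^2$, of outputs of schemes with at most that many operations.

We denote by $\call(p)$ the least number of operations with which $p(x)$, $p(y)$, and $p[x,y]$ can be approximated. We denote by $\coff(p)$ the least number of left and right products with which $p[x,y]$ can be approximated, and by $\cleft(p)$ the least number of left products. In these two measures the other operations are free.
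\end{definition}

These are all the products and solves that the dimensions permit when $n$ and $d$ are unrelated. By the Cauchy integral formula, convergence of the outputs implies convergence for all $A$ and $B$ with spectra in $\Omega$. Allowing limits is natural when $p$ itself only approximates a function, and it is customary in algebraic complexity \cite{bcrl79}. The measure $\coff$ is the cost of each further $E$ when $A$ and $B$ are fixed, as in condition estimation.

\begin{lemma}\label{lem.prop}
The following statements hold.
\begin{enumerate}
\item A scheme with $k$ operations for $f(x)$ yields a scheme with $4k$ operations for $f(x)$, $f(y)$, and $f[x,y]$, of which $2k$ are left or right products. In particular, $z^e[x,y]$ costs $O(\log e)$ operations.
\item For generic $p\in\Pi_m$, approximating $p(x)$ takes at least $\sqrt m-2$ operations.
\item Any kernel computed with $l$ left and $r$ right products, $k=l+r$, has the form
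\begin{equation}\label{normal}
 \Psi\bigl(c,b(y);a(x)\bigr),\qquad c\in\C^{(k+1)(k+2)/2},\quad b(y)\in\C^r,\quad a(x)\in\C^l .
\end{equation}
Here $\Psi$ is a polynomial that depends only on the order of the left and right products and is affine in each coordinate of $a$ and of $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first point follows from the product rule
\begin{equation}\label{prod.rule}
 (fg)[x,y]=f(x)\,g[x,y]+f[x,y]\,g(y),
\end{equation}
which we solve for $g[x,y]$ in the case of a quotient.

The second is the parameter count of Paterson and Stockmeyer \cite{past73}. A scheme with $k$ operations involves $\sum_{j=1}^k2(j+1)+k+2=k^2+4k+2$ scalars. The values of its output at $m+1$ fixed points are rational functions of these scalars. If $k^2+4k+2<m+1$, then these vectors of values, and hence their limits, lie in a proper algebraic subset of $\C^{m+1}$.

For the third point, let $v_0=1$ and let $v_j$ be the result of the $j$th left or right product. Then $v_j=\lambda_j\sum_{i<j}c_{ji}v_i$, where $\lambda_j$ is a coordinate of $a(x)$ or of $b(y)$, and the output is $\sum_{i\le k}c_{k+1,i}v_i$.
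\end{proof}

Thus, for generic $p$, the product rule spends at least $2\sqrt m-4$ operations on the off-diagonal block and $4\sqrt m-8$ in total, whichever scheme it is applied to. Our main result determines the true leading constants.

\begin{theorem}\label{thm.main}
As $m\to\infty$, uniformly over all $p\in\Pi_m$,
\[
 \call(p)\le\Bigl(2+\frac2{\sqrt3}+o(1)\Bigr)\sqrt m,\quad
 \coff(p)\le\Bigl(\frac2{\sqrt3}+o(1)\Bigr)\sqrt m,\quad
 \cleft(p)\le(1+o(1))(2m)^{1/3}.
\]
For every $m$ and generic $p\in\Pi_m$,
\[
 \call(p)\ge\Bigl(2+\frac2{\sqrt3}\Bigr)\sqrt m-6,\qquad
 \coff(p)\ge\frac2{\sqrt3}\sqrt m-2,\qquad
 \cleft(p)\ge(2m)^{1/3}-2 .
\]
\end{theorem}

The off-diagonal block therefore costs asymptotically $2/\sqrt3\approx1.15$ times as much as a diagonal block, and not twice as much. The product rule fails to be optimal for this block even when limits are not allowed.

\begin{theorem}\label{thm.exact}
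For every $p\in\Pi_m$ there is a scheme that computes $p(x)$, $p(y)$, and $p[x,y]$ exactly with $(4+\sqrt2+o(1))\sqrt m$ operations, of which $(\sqrt2+o(1))\sqrt m$ are left or right products.
\end{theorem}

The schemes behind both theorems use only two solves, to form $A^{-1}$ and $B^{-1}$.

\section{Evaluation schemes for $\cD_p(A,B,E)$}\label{sect.eval}
We begin with a simple scheme. Let $PQ>m$ with $P,Q\ge2$, and write $p(z)=\sum_{i\in\rng P,\,j\in\rng Q}p_{ij}z^{i+Pj}$. Define two sequences of Horner sums by $G_Q=H_P=0$ and
\begin{equation}\label{horner}
 G_j(z)=z^PG_{j+1}(z)+\sum_{i\in\rng P}p_{ij}z^i,\qquad
 H_i(z)=zH_{i+1}(z)+\sum_{j\in\rng Q}p_{ij}z^{Pj}.
\end{equation}
The first is the Paterson--Stockmeyer recurrence, and the second is the same recurrence with the roles of $z$ and $z^P$ exchanged. We have $G_0=H_0=p$. With $F(x,y)=\sum p_{ij}x^iy^{Pj}$, telescoping gives
\[
 (x-y)\sum_{i\in\rng P}x^iH_{i+1}(y)=F(x,y)-p(y),\qquad
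 (x^P-y^P)\sum_{j\in\rng Q}G_{j+1}(x)y^{Pj}=p(x)-F(x,y).
\]
Adding these equations yields
\begin{equation}\label{two.sums}
 p[x,y]=\sum_{i\in\rng P}x^iH_{i+1}(y)+z^P[x,y]\sum_{j\in\rng Q}G_{j+1}(x)y^{Pj}.
\end{equation}
Each sum is a polynomial in one matrix whose coefficients act from the other side, so it can be evaluated with little more than one product per term.

\begin{alg}\label{alg.main}
This algorithm computes $p(A)$, $p(B)$, and $\cD_p(A,B,E)$.
\begin{enumerate}
\item Form $A^2,\dots,A^P$, and then $G_{Q-1}(A),\dots,G_0(A)=p(A)$ by \eqref{horner}.
\item Form $B^P$ by binary powering, then $B^{2P},\dots,B^{(Q-1)P}$, and then $H_{P-1}(B),\dots,H_0(B)=p(B)$ by \eqref{horner}.
\item Form $M=\cD_{z^P}(A,B,E)$ by applying \eqref{prod.rule} to the binary powering.
\item Choose $\alpha\beta\ge P-1$ with $\alpha+\beta$ minimal. Form $A^iE$ for $i\in\rng\alpha$, and evaluate
$D_1=\sum_{k\in\rng\beta}A^{\alpha k}\sum_{i\in\rng\alpha}(A^iE)H_{\alpha k+i+1}(B)$
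by Horner's rule in $A^\alpha$, omitting the terms with $\alpha k+i+1\ge P$.
\item Evaluate $D_2=\sum_{j=0}^{Q-2}G_{j+1}(A)MB^{Pj}$ in the same way, with left and right exchanged and $B^P$ in place of $A$. Then $\cD_p(A,B,E)=D_1+D_2$.
\end{enumerate}
\end{alg}

Let $\lambda\le2\log_2P$ be the cost of binary powering, and let $\sigma(t)=\lceil2\sqrt t\,\rceil-2$. The five steps cost $P+Q-2$, $\lambda+P+Q-3$, $2\lambda$, $P-1+\sigma(P-1)$, and $Q-1+\sigma(Q-1)$ products. For $P=Q=\lceil\sqrt{m+1}\,\rceil$, \emph{each} of the three blocks costs $2\sqrt m+O(m^{1/4})$ products. Table~\ref{table.cost} compares these counts with those of the product rule.

\begin{table}[ht]
\centering
\caption{Numbers of matrix products for Algorithm~\ref{alg.main} and for the product rule applied to the Paterson--Stockmeyer (PS) method.}\label{table.cost}
\smallskip
\begin{tabular}{rrrrrr}
\toprule
&&\multicolumn{2}{c}{Algorithm~\ref{alg.main}}&\multicolumn{2}{c}{Product rule with PS}\\
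$m$&$P=Q$&off-diagonal&total&off-diagonal&total\\
\midrule
63&8&28&58&28&56\\
255&16&50&113&60&120\\
1023&32&92&220&124&248\\
4095&64&166&423&252&504\\
\bottomrule
\end{tabular}
\end{table}

The algorithm uses the coefficients of $p$ as they are given. It contains no subtractions and generates each term of $\cD_p(A,B,E)$ exactly once, so no cancellation is introduced by the scheme.

\section{Lower bounds}\label{sect.lower}
The parameter count in Lemma~\ref{lem.prop} does not apply to $\coff$. The multipliers $a(x)$ and $b(y)$ are free, and in Algorithm~\ref{alg.main} they carry all the coefficients of $p$. We show instead that $p$ is determined, up to finitely many choices, by the scalars $c$ and the values of $b$ and $p$ at only $l+1$ points. For limits of schemes, these data must be replaced by a limit of the hypersurfaces that they define.

We need a bound on the number of approximate zero patterns. The proof adapts the argument of R\'onyai, Babai, and Ganapathy for exact zero patterns \cite{rbg01}. Basu and Patel \cite{bapa21} prove bounds of the same order over valued fields, and our use of the lemma follows the idea of Matou\v sek's fractional Helly theorem \cite{mato04}.

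\begin{lemma}\label{lem.pattern}
For $\nu=1,2,\dots$, let $f_1^\nu,\dots,f_M^\nu$ be polynomials on $\C^l$ that are affine in each coordinate. Let $\mathcal S$ be a family of subsets of $\{1,\dots,M\}$. Suppose that for each $S\in\mathcal S$ there are points $a_S^\nu$ such that $f_j^\nu(a_S^\nu)\to0$ for $j\in S$ and $\liminf|f_j^\nu(a_S^\nu)|>0$ for $j\notin S$. Then $|\mathcal S|\le(M+1)^l$.
\end{lemma}

\begin{proof}
Divide all the $f_j^\nu$ by numbers that tend to zero sufficiently slowly. We may then assume that $f_j^\nu(a_S^\nu)\to0$ for $j\in S$ and $|f_j^\nu(a_S^\nu)|\to\infty$ for $j\notin S$. Let $F_S^\nu=\prod_{j\notin S}f_j^\nu$. For $S\ne S'$,
\[
 \frac{F_S^\nu(a_{S'}^\nu)}{F_{S'}^\nu(a_{S'}^\nu)}
 =\frac{\prod_{j\in S'\setminus S}f_j^\nu(a_{S'}^\nu)}{\prod_{j\in S\setminus S'}f_j^\nu(a_{S'}^\nu)}\to0 .
\]
The matrix of these ratios therefore tends to the identity, so the $F_S^\nu$ are linearly independent for large $\nu$. They have degree at most $M$ in each of $l$ variables.
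\end{proof}

\begin{theorem}\label{thm.dim}
Let $\Psi(c,b;a)$ be a polynomial in $c\in\C^\gamma$, $b\in\C^\delta$, and $a\in\C^l$ that is affine in each coordinate of $a$. Consider the set of $p\in\Pi_m$ for which there are vectors $c^\nu$ and arbitrary functions $a^\nu$ and $b^\nu$ such that
\[
 \Psi\bigl(c^\nu,b^\nu(y);a^\nu(x)\bigr)\to p[x,y]\quad\text{for all }x,y\in\Omega .
\]
This set lies in an algebraic set of dimension at most $\gamma+(l+1)\delta+l+3$.
\end{theorem}

\begin{proof}
Choose $M$ so large that
\begin{equation}\label{M.large}
 \binom M{l+1}>(M+1)^l\binom{2^l}{l+1},
\end{equation}
and fix distinct points $y_1,\dots,y_M\in\Omega$. For parameters $c\in\C^\gamma$, $\tau\in\C$, and $b_1,\dots,b_M\in\C^\delta$, put
\[
 f_j(a)=\Psi(c,b_j;a)+\tau\sum_{i=1}^ly_j^{i-1}a_i,\qquad j=1,\dots,M.
\]
Below, $J$ always denotes a subset of $\{1,\dots,M\}$ with $l+1$ elements. The map $f_J=(f_j)_{j\in J}$ depends on the parameter vector $\theta=(c,\tau,(b_j)_{j\in J})\in\C^N$, where $N=\gamma+1+(l+1)\delta$.

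\emph{Step 1: a family of hypersurfaces.} Each $l\times l$ minor of the Jacobian of $f_J$ with respect to $a$ is a polynomial in $\tau$ whose leading coefficient is a nonzero Vandermonde determinant. Hence the closure of the image of $(\theta,a)\mapsto(\theta,f_J(a))$ is an irreducible hypersurface $\{Q_J(\theta,t)=0\}$ in $\C^N\times\C^{l+1}$. By Chevalley's theorem, the image omits only a subset of this hypersurface of dimension less than $N+l$. For generic $\theta$, the fiber of that subset has dimension less than $l$, and $Q_J(\theta,\cdot)\ne0$. For such $\theta$, the set $f_J(\C^l)$ is dense in the zero set of $Q_J(\theta,\cdot)$ in the Euclidean topology.

Let $\mathcal Q_J$ be the Zariski closure of the set of polynomials $\lambda Q_J(\theta,\cdot)$ with $\lambda\in\C$ and $\theta\in\C^N$. It has dimension at most $N+1$ and does not depend on $p$.

\emph{Step 2: passage to the limit.} Let $p$ belong to the set in the statement. Fix distinct points $x_1,x_2,\ldots\in\Omega\setminus\{y_1,\dots,y_M\}$, and put
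\[
 t_j(x,w)=\frac{w-p(y_j)}{x-y_j},\qquad t_J=(t_j)_{j\in J}.
\]
For each $\nu$, choose parameters that are generic in the sense of Step~1 for every $J$, and call the resulting polynomials $f_j^\nu$. We choose them so close to $(c^\nu,0,b^\nu(y_1),\dots,b^\nu(y_M))$ that
\[
 |f_j^\nu(a^\nu(x_i))-\Psi(c^\nu,b^\nu(y_j);a^\nu(x_i))|<1/\nu\quad\text{for all $j$ and all }i\le\nu.
\]
Then $f_j^\nu(a^\nu(x_i))\to t_j(x_i,p(x_i))$ for all $i$ and $j$.

After normalizing and passing to a subsequence, we may assume that the polynomials $Q_J(\theta^\nu,\cdot)$ converge to a nonzero $Q_J^\infty\in\mathcal Q_J$ for every $J$. The rational function $R_J(x,w)=Q_J^\infty(t_J(x,w))$ vanishes at every point $(x_i,p(x_i))$, and hence
\begin{equation}\label{R.zero}
 R_J(x,p(x))\equiv0 .
\end{equation}
Conversely, every zero of $Q_J^\infty$ is a limit of zeros of $Q_J(\theta^\nu,\cdot)$. This follows from Hurwitz's theorem on a line through that zero on which $Q_J^\infty$ does not vanish identically. By Step~1, every zero of $Q_J^\infty$ is therefore a limit of values $f_J^\nu(a_J^\nu)$ at suitable points $a_J^\nu$.

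\emph{Step 3: some $R_J$ is nonzero.} The $f_j^\nu$ lie in a space of dimension $2^l$. So for each set $L$ of $2^l+1$ indices there is a unit vector $\mu_L^\nu$ with $\sum_{j\in L}\mu_{L,j}^\nu f_j^\nu=0$. Passing to a subsequence, we may assume that $\mu_L^\nu\to\mu_L$ for every $L$.

Suppose that $R_J\equiv0$ for all $J$. Fix $(x,w)$ with $x\notin\{y_1,\dots,y_M\}$, and abbreviate $t_j=t_j(x,w)$. By Step~2, for every $J$ there are points $a_J^\nu$ with $f_j^\nu(a_J^\nu)\to t_j$ for $j\in J$. Along a further subsequence, all the numbers $|f_j^\nu(a_J^\nu)-t_j|$ converge in $[0,\infty]$. Let $S(J)\supseteq J$ be the set of $j$ for which the limit is zero.

Lemma~\ref{lem.pattern}, applied to the polynomials $f_j^\nu-t_j$, shows that there are at most $(M+1)^l$ distinct sets $S(J)$. Every $J$ is contained in one of them. By \eqref{M.large}, one of them contains a set $L$ of $2^l+1$ indices, and for this $L$ we obtain $\sum_{j\in L}\mu_{L,j}t_j=0$. Since $(x,w)$ was arbitrary,
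\[
 \prod_L\ \sum_{j\in L}\mu_{L,j}\frac{w-p(y_j)}{x-y_j}\equiv0 .
\]
But the coefficient of $w$ in each factor is $\sum_{j\in L}\mu_{L,j}/(x-y_j)\not\equiv0$. This is a contradiction.

\emph{Step 4: the dimension.} The function $R_J$ is determined by the pair $(Q_J^\infty,(p(y_j))_{j\in J})\in\mathcal Q_J\times\C^{l+1}$. If $R_J\not\equiv0$, then only finitely many polynomials satisfy \eqref{R.zero}. Consider all triples that consist of a pair in $\mathcal Q_J\times\C^{l+1}$ defining a nonzero $R_J$ and a solution $p\in\Pi_m$ of \eqref{R.zero}. They form a constructible set with finite fibers over $\mathcal Q_J\times\C^{l+1}$, so its dimension is at most $N+l+2$. The closure of its projection to $\Pi_m$ satisfies the same bound. We finally take the union over $J$.
\end{proof}

In particular, a generic $p\in\Pi_m$ admits such an approximation only if
\begin{equation}\label{m.bound}
 m\le\gamma+(l+1)\delta+l+2 .
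\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm.main}]
Along a subsequence of an approximating sequence, the numbers $l$ and $r$ and the order of the products are constant. We apply \eqref{m.bound} to \eqref{normal} with $\gamma=(k+1)(k+2)/2$ and $\delta=r$. This gives
\begin{equation}\label{lr.bound}
 m\le\tfrac12k^2+lr+\tfrac52k+3\le\tfrac34(k+2)^2,
\end{equation}
which is the bound for $\coff$. Adding the bound in point~2 of Lemma~\ref{lem.prop} for each diagonal block gives the bound for $\call$.

If right products are free, then every kernel in the scheme is a linear combination of $1$ and the results of the earlier left products, with coefficients that depend only on $y$. The output is therefore that of a scheme with $l$ left products and no right products, whose scalars are functions of $y$. So \eqref{m.bound} applies with $\gamma=0$ and $\delta=(l+1)(l+2)/2$. It gives $m\le\frac12(l+2)((l+1)^2+2)\le\frac12(l+2)^3$.

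In each case only finitely many polynomials $\Psi$ have to be excluded, so the exceptional $p$ lie in a proper algebraic subset.
\end{proof}

\begin{corollary}
Suppose that the order of the left and right products and the scalars $c$ in \eqref{normal} are fixed independently of $p$. If all $p\in\Pi_m$, $m\ge1$, can be evaluated in this way, then $l+r\ge2\sqrt{m-1}-2$.
\end{corollary}

\begin{proof}
With $\gamma=0$ and $\delta=r$, the bound \eqref{m.bound} reads $m\le(l+1)(r+1)+1$.
\end{proof}

Algorithm~\ref{alg.main} is of this kind, so its off-diagonal cost is asymptotically optimal in its class.

\section{New and existing algorithms}\label{sect.algs}
The bound \eqref{lr.bound} suggests how an optimal scheme must work. About $k^2/2$ coefficients of $p$ must enter through the scalars, and about $lr$ more through the multipliers. In the language of the Paterson--Stockmeyer method, each product has to be a baby step for the later products and a giant step for the earlier ones, and it must also deliver one term of a sum such as \eqref{two.sums}. We separate these tasks by powers of a small parameter $\eps$. Sharing one product between several tasks in this way is an idea from fast matrix multiplication \cite{bcrl79,scho81}.

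Limits may be nested. If a scheme uses multipliers that can themselves only be approximated, we first let these approximations converge for fixed $\eps$. After $x^{-1}$ and $y^{-1}$ have been formed, a power with exponent $\pm e$ costs $O(\log e)$ operations.

\subsection{The diagonal blocks}
The following lemma concerns a single matrix and serves only as a tool.

\begin{lemma}\label{lem.diag}
Let $\xi$ and $\zeta$ be powers of $z$ with exponents at most $K^2$. Let $f_1,\dots,f_F$ be polynomials of degree less than $K$ in $\xi$ and less than $R$ in $\zeta$, where $FR\le K$. Then $f_1,\dots,f_F$ and the powers $\xi^i$, $i\in\rng K$, can be computed exactly with $2K+O(\log K)$ operations. As $R\to\infty$, they can be approximated with $(1+o(1))K$ operations.
\end{lemma}

\begin{proof}
For exact evaluation, form the powers of $\xi$ and use Horner's rule in $\zeta$.

For the second claim, fix an odd integer $S$ and put $I=S+1$. Let $b=I\omega^2$, where $\omega$ is the least integer with $Sb\ge K$. For $g=(t,i,j,j')\in\rng{S+2}\times\rng I\times\rng\omega^2$, put
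\[
 \alpha_g=\xi^{tb/2+i+Ij}\zeta^i,\qquad \beta_g=\xi^{tb/2+I\omega j'}\zeta^{-i}.
\]
There are $O(\sqrt K)$ distinct monomials here, so forming them costs $o(K)$ operations. In order of increasing $t$, form the $(S+2)b$ products
\[
 v_g=\Bigl(\alpha_g+\eps\sum_fc_{gf}v_f\Bigr)\Bigl(\beta_g+\eps\sum_fc'_{gf}v_f\Bigr),
\]
where $f$ runs over the indices with a smaller value of $t$. As $\eps\to0$, we have $v_g\to\xi^{tb+i+Ij+I\omega j'}$. This supplies all the required powers of $\xi$.

Call the $I$ indices with given $(t,j,j')$ a \emph{group}. The sum of $\alpha_g\beta_g$ over a group equals $\xi^{tb+Ij}(1+\dots+\xi^{I-1})$ times $\xi^{I\omega j'}$, so it costs one product after $o(K)$ preparatory operations. The sum of $(v_g-\alpha_g\beta_g)/\eps$ over the group tends to an arbitrary linear combination of the monomials $\alpha_g\xi^e$ and $\beta_g\xi^e$ with $e\in\rng{tb}$. These include
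\[
 \xi^{tb/2+e}\zeta^i,\qquad b\le e<tb,\quad |i|\le S .
\]
After multiplication by one of $O(S)$ fixed monomials, a group with $t\ge1$ thus yields an arbitrary polynomial supported on a rectangle of exponents of width $(t-1)b$ and height $2S+1$.

We pair the groups having index $t$ with those having index $S+2-t$, for $1\le t\le(S+1)/2$, and place their rectangles side by side. This gives $\omega^2(S+1)/2=b/2$ arbitrary polynomials of degree less than $Sb$ in $\xi$ and at most $2S$ in $\zeta$. To assemble $f_1,\dots,f_F$ by Horner's rule in $\zeta^{2S+1}$, we need only
\[
 F\Bigl\lceil\frac R{2S+1}\Bigr\rceil\le(1+o(1))\frac{Sb}{2S+1}<\frac b2
\]
such polynomials when $R$ is large. At most three further products are used for each group. The total is at most $(S+2)b(1+3/I)+o(K)=(1+O(1/S)+o(1))K$, and $S$ is arbitrary.
\end{proof}

\subsection{The off-diagonal block}
Fix an odd integer $T$. Let $q$ be a large even integer, and put $W=q^3$. Let $K$ be a multiple of $TW$ such that $K^2>m$ and $Tq^4/2+W\le K\le Tq^4$, and put $Y=y^K$. We call a number of operations \emph{negligible} if it is $o(q^4)$ for fixed $T$.

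Every exponent less than $K^2$ has a unique representation $\mu+e+K\nu$ with $\mu\in\rng{TW}$, $\nu\in\rng W$, and
\[
 e=TWe_1+KWe_2,\qquad e_1\in\rng{K/(TW)},\quad e_2\in\rng{K/W}.
\]
We call $e$ a \emph{corner}. Write $p=\sum p_{\mu e\nu}z^{\mu+e+K\nu}$. Two applications of \eqref{prod.rule} give
\begin{equation}\label{three.sums}
 p[x,y]=\sum_\mu z^\mu[x,y]\,\widetilde H_\mu(y)+\sum_ez^e[x,y]\,C_e(x,Y)+\sum_\nu\widetilde G_\nu(x)\,z^{K\nu}[x,y],
\end{equation}
where
\[
 \widetilde H_\mu=\sum_{e,\nu}p_{\mu e\nu}y^{e+K\nu},\qquad
 C_e=\sum_{\mu,\nu}p_{\mu e\nu}x^\mu Y^\nu,\qquad
 \widetilde G_\nu=\sum_{\mu,e}p_{\mu e\nu}x^{\mu+e}.
\]
Lemma~\ref{lem.diag} applies to the $\widetilde G_\nu$ with $(\xi,\zeta,F,R)=(x,x^{KW},W,K/W)$. It applies to the $\widetilde H_\mu$ with $(\xi,\zeta,F,R)=(Y,y^{TW},TW,K/(TW))$. So we obtain these polynomials, together with $x^i$ and $Y^i$ for $i\in\rng K$, with $(2+o(1))K$ operations in the approximate sense and with $(4+o(1))K$ operations exactly. The first and last sums in \eqref{three.sums} then have negligible cost. So do $p(x)=\sum_\nu\widetilde G_\nu x^{K\nu}$, $p(y)=\sum_\mu y^\mu\widetilde H_\mu$, and the $O(q^2)$ kernels $z^e[x,y]$. It remains to evaluate the middle sum.

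We use products indexed by $g$ and arranged in \emph{layers} $t=0,\dots,T$, and we write $f\prec g$ if $f$ lies in an earlier layer than $g$. Each product has the form
\begin{equation}\label{gate}
 v_g=(a_g+\eps h_g)\Bigl(u_g+\eps u'_g+\eps^2\sum_{f\prec g}c_{gf}v_f\Bigr).
\end{equation}
Here $u_g$ and $u_g'$ are kernels, and $a_g$ and $h_g$ are both functions of $x$ or both functions of $y$. Given weights $w_g$, put $\Sigma_0=\sum_gw_g(a_g+\eps h_g)u_g$ and $\Sigma_1=\sum_gw_ga_gu'_g$. Since $v_f=a_fu_f+O(\eps)$,
\begin{equation}\label{limit}
 \lim_{\eps\to0}\frac{\sum_gw_gv_g-\Sigma_0-\eps\Sigma_1}{\eps^2}
 =\sum_g\sum_{f\prec g}c_{gf}(w_ga_g)(a_fu_f)+\sum_gh_g\,w_gu'_g .
\end{equation}
The task is to choose the data so that the right-hand side is as general as possible, while everything except the products \eqref{gate} has negligible cost.

\begin{lemma}\label{lem.layers}
Put $(\xi_t,\chi_t)=(x,Y)$ for even $t$ and $(\xi_t,\chi_t)=(Y,x)$ for odd $t$. Suppose that the powers $x^i$ and $Y^i$, $i\in\rng K$, are available. Suppose also that kernels $\phi_{t,k}$ and $\psi_{t,i}$ are available for $t\in\rng{T+1}$, $k\in\rng{q^2}$, and $i\in\rng q$. Let the $C_{s,t,k}$ be polynomials of degree less than $W$ in each of two variables, and let the $h_{t,i,\nu}$ be polynomials of degree less than $Tq^4/2$. Then
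\begin{equation}\label{target}
 \sum_{0\le s<t\le T}\ \sum_k\phi_{s,k}\,x^{tW}C_{s,t,k}(x,Y)
 +\sum_{t,i}\ \sum_{\nu\in\rng W}\psi_{t,i}\,\chi_t^\nu\,h_{t,i,\nu}(\xi_t)
\end{equation}
can be approximated with $(T+1)q^4$ left and right products and a negligible number of further operations.
\end{lemma}

\begin{proof}
Layer $t$ consists of the indices $g=(t,i,j,k)$ with $i,j\in\rng q$ and $k\in\rng{q^2}$. With $\xi=\xi_t$ and $\chi=\chi_t$, we take $h_g=h_{t,i,j+qk}(\xi)$ and
\begin{align*}
 a_g&=\xi^{i+qj}, & u_g&=\xi^{-qj}\chi^j\phi_{t,k},\\
 w_g&=\xi^{(q^2-1)i}\chi^{qk}x^{tW}, & u'_g&=\xi^{-(q^2-1)i}\chi^jx^{-tW}\psi_{t,i}.
\end{align*}
Then
\begin{equation}\label{three.roles}
 a_gu_g=\xi^i\chi^j\phi_{t,k},\qquad
 w_ga_g=\xi^{q(j+qi)}\chi^{qk}x^{tW},\qquad
 w_gu'_g=\chi^{j+qk}\psi_{t,i}.
\end{equation}
Let $f$ run over layer $s$ and $g$ over layer $t>s$. By \eqref{three.roles}, $a_fu_f$ supplies the lowest base-$q$ digit of the exponents of $x$ and $Y$, and $w_ga_g$ supplies the next two digits. Hence $(w_ga_g)(a_fu_f)$ runs exactly once over
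\[
 \phi_{s,k}\,x^{tW}x^\mu Y^\nu,\qquad k\in\rng{q^2},\quad\mu,\nu\in\rng W .
\]
We take the $c_{gf}$ to be the coefficients of the $C_{s,t,k}$. The right-hand side of \eqref{limit} is then \eqref{target}.

It remains to count operations. Each multiplier $a_g+\eps h_g$ is a linear combination of available powers. The kernel $u_g$ does not depend on $i$, the weight $w_g$ does not depend on $j$, and $u'_g$ does not depend on $k$. So all the $u_g$ and $u_g'$, and then $\sum_gw_gv_g$, cost $O(q^3\log q)$ operations. Finally,
\[
 \Sigma_0=\sum_{t,j,k}\Bigl(\sum_i(a_g+\eps h_g)\xi^{(q^2-1)i}\Bigr)\chi^{qk}x^{tW}u_g,\qquad
 \Sigma_1=\sum_{t,i,j}\xi^{i+qj}\Bigl(\sum_k\chi^{j+qk}\Bigr)\psi_{t,i}.
\]
The inner sums are polynomials of degree less than $Tq^4/2+W\le K$ in $\xi$ or in $\chi$, so they are free. The outer sums have $O(q^3)$ terms.
\end{proof}

\begin{proof}[Proof of the upper bounds for $\call$ and $\coff$]
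Take $K=TW\lfloor\sqrt3\,q/2\rfloor$, where $q$ is the least even integer for which $K^2>m$. Then $K=(1+o(1))\sqrt m$, and there are $K^2/(TW^2)\le3Tq^2/4$ corners. Call a corner \emph{inner} if $e_1<q/2$ and $e_2<Tq/2$, and \emph{outer} otherwise. There are $Tq^2/4$ inner corners and at most $Tq^2/2$ outer ones.

The outer corners are handled by the first sum in \eqref{target}. We assign to each outer corner $e$ its own pair $(s,k)$ with $s<T/2$; there are $(T+1)q^2/2$ such pairs. We put
\[
 \phi_{s,k}=x^{-(s+1)W}z^e[x,y],\qquad \phi_{T-s,k}=x^{-W}z^e[x,y].
\]
The terms containing $\phi_{s,k}$ produce $z^e[x,y]x^\mu Y^\nu$ for $0\le\mu<(T-s)W$ and $\nu\in\rng W$. Those containing $\phi_{T-s,k}$ do the same for $(T-s)W\le\mu<TW$. Together they produce $z^e[x,y]C_e(x,Y)$.

The inner corners are handled by the second sum. For them we use
\[
 z^e[x,y]=z^{TWe_1}[x,y]\,Y^{We_2}+x^{TWe_1}z^{KWe_2}[x,y].
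\]
Their total contribution to the middle sum of \eqref{three.sums} takes the form
\[
 \sum_{e_1<q/2}\ \sum_{\tau\in\rng T}\ \sum_{\nu\in\rng W}\bigl(x^{\tau W}z^{TWe_1}[x,y]\bigr)x^\nu h_{e_1,\tau,\nu}(Y)
 +\sum_{e_2<Tq/2}\ \sum_{\nu\in\rng W}z^{KWe_2}[x,y]\,Y^\nu h_{e_2,\nu}(x),
\]
where all the polynomials $h$ have degree less than $Tq^4/2$. We use the $Tq/2$ kernels $x^{\tau W}z^{TWe_1}[x,y]$ as the $\psi_{t,i}$ with odd $t$, and the $Tq/2$ kernels $z^{KWe_2}[x,y]$ as the $\psi_{t,i}$ with even $t$. There are $(T+1)q/2$ places of each kind. Unused kernels $\phi$ and $\psi$ are set to zero.

By Lemma~\ref{lem.layers}, the number of left and right products is
\[
 (T+1)q^4+o(q^4)=\Bigl(1+\frac1T\Bigr)\Bigl(\frac2{\sqrt3}+o(1)\Bigr)\sqrt m .
\]
The other operations number $(2+o(1))\sqrt m$. Since $T$ is arbitrary, both bounds follow.
\end{proof}

\begin{proof}[Proof of the upper bound for $\cleft$]
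Now let $q$ be any large integer, and put $b=q^2$ and $\gamma_t=\binom t2b^2$. We use \eqref{two.sums} with $P=\gamma_{T+1}$ and $Q=(T+1)b$, where $q$ is the least integer for which $PQ>m$. Layer $t$ consists of the indices $g=(t,i,j)$ with $i,j\in\rng q$. Put $\iota(g)=tb+i+qj$ and
\begin{gather*}
 a_g=x^{i+tbj},\qquad u_g=x^{tb+qj-tbj},\qquad w_g=x^{\gamma_t+(tbq-1)i},\\
 u'_g=z^P[x,y]\,y^{P\iota(g)},\qquad h_g=G_{\iota(g)+1}(x)/w_g .
\end{gather*}
The second sum on the right of \eqref{limit} is then the second term of \eqref{two.sums}. Moreover, $a_fu_f=x^{\iota(f)}$ and $w_ga_g=x^{\gamma_t+tb(j+qi)}$. For $g$ in layer $t$ and $f\prec g$, their product runs once over the powers $x^e$ with $\gamma_t\le e<\gamma_{t+1}$. Since right products are free, the $c_{gf}$ may be functions of $y$, and we take $c_{gf}=H_{e+1}(y)$. Thus \eqref{limit} equals $p[x,y]$.

There are $O(q)$ distinct $u_g$ and $w_g$, and the $u'_g$ cost $O(\log q)$ left products in total. The kernel $\Sigma_0$ depends only on $x$, so it costs one left product. The kernel
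\[
 \Sigma_1=z^P[x,y]\sum_tx^{\gamma_t}y^{Ptb}\Bigl(\sum_ix^{tbqi}y^{Pi}\Bigr)\Bigl(\sum_jx^{tbj}y^{Pqj}\Bigr)
\]
costs $O(q)$ left products. The total is $Q+O(q)$, and $Q^3=2(1+1/T)PQ=(1+1/T)(2+o(1))m$. Again $T$ is arbitrary. This completes the proof of Theorem~\ref{thm.main}.
\end{proof}

\subsection{Exact evaluation}
If the multipliers carry no coefficients of $p$, then the higher-order terms in \eqref{gate} can be compensated exactly.

\begin{proof}[Proof of Theorem~\ref{thm.exact}]
Take $K=TW\lfloor q/\sqrt2\rfloor$, where $q$ is the least even integer for which $K^2>m$. There are now at most $Tq^2/2$ corners, and we treat all of them as outer corners. So it suffices to compute the first sum in \eqref{target} exactly.

We use the data from the proof of Lemma~\ref{lem.layers} with $(\xi_t,\chi_t)=(x,Y)$ for \emph{every} $t$, with $h_g=u'_g=0$, and with $\eps=1$. Expanding the recurrence \eqref{gate} gives
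\[
 \sum_gw_gv_g-\Sigma_0=\sum_{\rho\ge1}\ \sum_{f_0\prec\dots\prec f_\rho}
 c_{f_\rho f_{\rho-1}}\cdots c_{f_1f_0}\,(w_{f_\rho}a_{f_\rho})\,a_{f_{\rho-1}}\cdots a_{f_1}\,(a_{f_0}u_{f_0}).
\]
We collect the terms according to the layer $s$ and the index $k$ of $f_0$ and the layer $t$ of $f_\rho$. Each $a_f$ is a power of $x$ with exponent less than $q^2$. Hence the terms belonging to $(s,t,k)$ add up to $\phi_{s,k}x^{tW}\widehat C_{s,t,k}(x,Y)$, where $\widehat C_{s,t,k}$ has degree less than $W+Tq^2$ in $x$ and less than $W$ in $Y$.

For $\mu,\nu\in\rng W$, the coefficient of $x^\mu Y^\nu$ in $\widehat C_{s,t,k}$ is a single $c_{gf}$, which comes from $\rho=1$, plus terms with $\rho\ge2$. These terms involve only scalars that connect layers less than $t-s$ apart. By induction on $t-s$, we can choose the $c_{gf}$ so that all these coefficients agree with those of $C_{s,t,k}$.

For each pair $(s,t)$, the remaining error is a linear combination of the kernels
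\[
 \phi_{s,k}\,x^{(t+1)W+\mu}Y^\nu,\qquad k\in\rng{q^2},\quad\mu\in\rng{Tq^2},\quad\nu\in\rng W.
\]
We compute it separately and subtract it. With $\omega=\lceil\sqrt q\,\rceil$, form the $O(q^{7/2})$ kernels $\phi_{s,k}x^iY^j$ for $i\in\rng\omega$ and $j\in\rng q$. Then multiply linear combinations of them by the $O(q^{7/2})$ monomials $x^{(t+1)W+\omega i'}Y^{qj'}$. This has negligible cost.

The number of left and right products is therefore $(T+1)q^4+o(q^4)=(1+1/T)(\sqrt2+o(1))\sqrt m$, where $T$ is arbitrary. The other operations number $(4+o(1))\sqrt m$.
\end{proof}

\subsection{Existing algorithms}
For a single matrix, Paterson and Stockmeyer \cite{past73} give a scheme with about $2\sqrt m$ products, and one with $\sqrt{2m}+O(\log m)$ products after preprocessing the coefficients. Ib\'a\~nez, Sastre, Alonso, and Defez \cite{isad26} construct schemes that save two products over the first of these, which would lower the totals in the last column of Table~\ref{table.cost} by eight. Jarlebring and Lorentzon \cite{jalo25} study the closure of the set of polynomials computable with a given number of products.

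The product rule \cite{almo24,alhi09} turns the preprocessed scheme of \cite{past73} into one with about $2\sqrt{2m}$ off-diagonal operations and $4\sqrt{2m}\approx5.66\sqrt m$ operations in total. Theorem~\ref{thm.exact} halves the first number and lowers the second to about $5.41\sqrt m$. Algorithm~\ref{alg.main} improves on the first number but not on the second, and it needs no preprocessing. By Lemma~\ref{lem.prop}, no improvement of the underlying scheme for $p$ can bring the product rule down to the off-diagonal count in Theorem~\ref{thm.exact}, or to the total $\approx3.15\sqrt m$ in Theorem~\ref{thm.main}, for generic $p$ and large $m$.

Among methods that do not differentiate a scheme, Massei and Robol \cite{maro21} evaluate bivariate Taylor polynomials by nested Horner recurrences. Kressner and Oehme \cite{kroe26} approximate the action of a Fr\'echet derivative on a vector, where the cost is measured in matrix--vector products. We know of no earlier lower bound for $\cD_p$ that allows free precomputation with $A$ and $B$.

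\section{The exponential}\label{sect.exp}
For a particular function, the product rule can be optimal. Since $\Psi$ in \eqref{normal} is affine in each multiplier, every computed kernel is a sum of at most $2^{\min(l,r)}$ products of a function of $x$ and a function of $y$. This leads to a lower bound that holds for arbitrary multipliers and requires almost no accuracy.

\begin{theorem}
Let $J\ge1$ be an integer, let $A=B=\operatorname{diag}(2\pi\mathrm ij)_{j=-J}^{J}$, and let $E$ be the matrix of ones. If a scheme with $l$ left and $r$ right products returns $\cD_{\exp}(A,B,E)$ with relative error less than $1$ in a subordinate matrix norm, then $\min(l,r)\ge\log_2(2J+1)$.
\end{theorem}

\begin{proof}
The divided difference of $\exp$ is $0$ at two distinct eigenvalues and $1$ at two equal ones. Hence $\cD_{\exp}(A,B,E)=I$, and the computed matrix is nonsingular. Its entries are the values of the computed kernel at pairs of eigenvalues, so its rank is at most $2^{\min(l,r)}$.
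\end{proof}

Without its optional Schur decompositions, \cite[Alg.~4.1]{almo24} uses $s+7$ left and $s+7$ right products on this example, counting its final solve. Here $s=\lceil\log_2(2\pi J/\ell_{13})\rceil$ and $\ell_{13}\approx4.74$. Each count exceeds the lower bound by less than $8$. So the two off-diagonal products in each squaring step cannot be reduced in the worst case, even with unlimited precomputation. Only the evaluation of the approximant leaves room for savings.

\section{Concluding remarks}\label{sect.conc}
We have determined, to leading order, the number of operations needed to approximate a generic polynomial of a block triangular matrix to arbitrary accuracy. The factor $4$ of the product rule is replaced by $2+2/\sqrt3$. Precomputation with the diagonal blocks cannot reduce the off-diagonal cost below order $\sqrt m$, although the number of products from one side can be reduced to order $m^{1/3}$.

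The results are asymptotic, and they do not improve the degree~$13$ schemes used in double precision. The constructions of section~\ref{sect.algs} rely on cancellation, and we make no claim about their numerical stability. Algorithm~\ref{alg.main} is the natural candidate when high degrees are needed, as in arbitrary precision computation \cite{fahi19}. We have counted its operations but have not tested it numerically. The lower bounds in Theorem~\ref{thm.main} are for generic polynomials, so they say nothing about a given Taylor polynomial. All the upper bounds apply to the Fr\'echet derivative by taking $B=A$. In that case, however, one can also form matrices such as $A+\eps E$, which our lower bounds do not cover.

An open question is the optimal constant for exact evaluation of the off-diagonal block. By Theorems~\ref{thm.main} and~\ref{thm.exact}, it lies between $2/\sqrt3$ and $\sqrt2$. It would also be interesting to know how the optimal constant grows with the number of diagonal blocks.

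\end{document}
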